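# Boson Sampling with Fock Inputs Is Fixed-Parameter Tractable in the Number of Occupied Input Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ photons enter an interferometer through $t$ modes, every output amplitude is proportional to the permanent of a matrix with $t$ distinct rows. For fixed $t$ and evenly spread photons, the trellis of Kiah, Vardy and Yao for such a permanent has $\Theta(n^t)$ vertices, and the known samplers take time $n^{\Theta(t)}$. We remove $t$ from the exponent of $n$. We show that a normalized product of $n$ linear forms is very close to a short sum of products of powers of low-degree polynomials, and we integrate such products exactly on a trellis whose width does not depend on the exponents. For inputs given by rational data, this has three consequences. Each running time below omits a factor polynomial in $n$ and the input size, whose degree does not depend on $t$.

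**Boson sampling:** For any Fock input with $n$ photons in $t$ modes and any passive network of photon counters, we draw an *exact* sample in expected time $t^{O(t)}$. Loss and feed-forward are allowed. The expected time is therefore polynomial when $t=O(\log n/\log\log n)$.

**Low-rank matrices:** In deterministic time $(t\log(n/\varepsilon))^{O(t)}$, we approximate the permanent of an $n\times n$ matrix of rank $t$. The error is $\varepsilon\,n!/n^n$ for complex matrices of operator norm at most one. For nonnegative matrices, the relative error is $\varepsilon$.

**Order statistics:** Within the same time, we compute the joint distribution function of $t$ order statistics of $n$ independent random variables to additive error $\varepsilon$.

## 1. Introduction

The permanent of an $n\times n$ matrix $A$ is $\operatorname{per}(A)=\sum_{\sigma}\prod_i a_{i\sigma_i}$, where $\sigma$ ranges over all permutations. In *boson sampling* [1], $m_\ell$ photons are placed in input mode $\ell$ of an interferometer, for $\ell=1,\dots,t$, with $m_1+\dots+m_t=n$. Counters on the $M$ output modes then show $s=(s_1,\dots,s_M)$ with probability

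$$P(s)=\frac{|\operatorname{per}(A_s)|^2}{m_1!\cdots m_t!\;s_1!\cdots s_M!}.\tag{1}$$

Here $A_s$ is obtained from the matrix of the interferometer by repeating row $\ell$ exactly $m_\ell$ times and column $j$ exactly $s_j$ times.

Repeated rows make permanents cheaper. Shchesnovich [24] and Clifford and Clifford [9] evaluate $\operatorname{per}(A_s)$ by inclusion-exclusion with $\prod_\ell(m_\ell+1)$ terms. Kiah, Vardy and Yao [20] obtain it as a flow on a trellis with that many vertices, and save a factor of about $n/t$. Brod and Oszmaniec [7] give an exact sampler whose cost is proportional to $\prod_\ell(m_\ell+1)^2$. The same quantity appears in recent work on bunched inputs [22]. For evenly spread photons, all these bounds are polynomial in $n$ only when $t$ is constant.

Other approaches leave this exponent in place. The saddle-point formulas of [24] are asymptotic and concern a fixed number of modes. Recent algorithms for general permanents [10] and general quantum circuits [14] do not give bounds polynomial in $n$ for fixed $t$. Exact samplers for adaptive circuits with single-photon inputs are studied in [23].

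This leaves a basic question about the source of the difficulty. The trellis treats a mode with $m$ photons like $\log m$ qubits. Can a few bright sources really replace many single-photon sources? We prove that they cannot: beyond a polynomial factor, the cost of sampling depends only on the number of sources.

Throughout, *rational* means belonging to $\mathbb Q(i)$, time counts bit operations, and $B$ bounds the bit length of the numerical input. We assume $n\ge2$ and $0<\varepsilon\le1/2$, and $\log$ is binary. All constants hidden in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute. We write $\mathsf T(\varepsilon)$ for any quantity of the form $(t\log(n/\varepsilon))^{O(t)}$. Dividing $\varepsilon$ by $(n+1)^{O(t^2)}$ does not change this form.

### 1.1. Our contributions: Boson sampling

**Theorem 1.** *Let $f=f_1^{m_1}\cdots f_t^{m_t}$ have degree $n$, where each $f_\ell$ is a nonzero linear or quadratic form in $t$ variables with rational coefficients. Suppose the state proportional to $f(a_1^\dagger,\dots,a_t^\dagger)|0\rangle$ enters a passive network with $M$ photon counters. The network may be lossy and adaptive, and is specified by rational data as in Definition 7. Then:*

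*(a) The counts can be sampled exactly, from fair random bits, in expected time $t^{O(t)}\operatorname{poly}(n,M,B)$.*

*(b) They can be sampled within total variation distance $\varepsilon$ in worst-case time $\mathsf T(\varepsilon/M)\operatorname{poly}(n,M,B)$.*

The choice $f_\ell=x_\ell$ gives all Fock inputs, and in particular the distribution (1). The choice $f=(\sum_\ell\zeta_\ell x_\ell^2)^{n/2}$ gives Gaussian boson sampling with $t$ squeezed sources, conditioned on the emission of $n$ photons. The network need not be random, shallow or noisy.

| Method | Task | Cost |
|---|---|---|
| Inclusion-exclusion [9, 24] | one amplitude | $O\big(n\prod(m_\ell+1)\big)$ |
| Trellis [20] | one amplitude | $O\big(t\prod(m_\ell+1)\big)$ |
| Brod–Oszmaniec [7] | one exact sample | $O\big(nMt\prod(m_\ell+1)^2\big)$ |
| Theorem 1 | one exact sample | $t^{O(t)}\operatorname{poly}(n,M,B)$, expected |

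*Table 1. Costs for Fock inputs. The first three rows count arithmetic operations.*

To our knowledge, this is the first sampler for arbitrary interferometers in which the exponent of $n$ is independent of $t$. Its polynomial factor is large, and the earlier bounds remain better when the occupations are small. We do not know whether $t^{O(t)}$ can be lowered to $2^{O(t)}$.

### 1.2. Our contributions: Structured matrices

A matrix with $t$ distinct rows has rank at most $t$. Barvinok [5] computes permanents of rank $t$ exactly in time $n^{O(t)}$. We do not speed up exact evaluation, but we show that high precision is much cheaper.

**Theorem 2.** *Let $A$ be a rational $n\times n$ matrix of rank at most $t$. In deterministic time $\mathsf T(\varepsilon)\operatorname{poly}(n,B)$, one can compute $\operatorname{per}(A)$*

*(a) to additive error $\varepsilon\,n!/n^n$, if $A$ has operator norm at most one;*

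*(b) to relative error $\varepsilon$, if $A$ is nonnegative.*

The Monte Carlo estimators for complex matrices [2, 17] and for nonnegative matrices [19] have cost polynomial in $1/\varepsilon$. The deterministic method of [3] gives an $n^{O(t)}$-factor approximation for nonnegative rank $t$. Theorem 2 reaches $\varepsilon=n^{-\operatorname{poly}(t)}$ in time $t^{O(t)}\operatorname{poly}(n,B)$.

The next quantity is computed exactly in [20] with $O(tn^{t+1})$ operations.

**Theorem 3.** *Let $X_1,\dots,X_n$ be independent real random variables, with order statistics $X_{(1)}\le\dots\le X_{(n)}$. Fix ranks $r_1<\dots<r_t$ and thresholds $\theta_1\le\dots\le\theta_t$, and suppose the numbers $\Pr(X_j\le\theta_\ell)$ are given rationals. Then $\Pr(X_{(r_\ell)}\le\theta_\ell\text{ for all }\ell)$ can be computed to additive error $\varepsilon$ in deterministic time $\mathsf T(\varepsilon)\operatorname{poly}(n,B)$.*

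A similar dependence on $\varepsilon$ appears in the Fourier analysis of Poisson multinomial distributions [12]. That analysis uses the nonnegativity of the coefficients, which fails in Theorems 1 and 2(a).

### 1.3. The method and its sources

Each quantity above is an integral that involves a product $F$ of $n$ linear forms. The integrand can oscillate about $n$ times in each direction, so direct quadrature costs $n^{\Theta(t)}$.

Section 2 shows that oscillation is harmless when it comes from *powers* of a few low-degree polynomials. The proof deforms the integrand by a diagonal polynomial. This idea goes back to Dwork, and its closest algorithmic form is Harvey's deformation recurrence [18].

Section 3 contains the main new step. A normalized product $F$ is negligible unless almost all its factors have modulus near one. Near such a point we set aside the few small factors, and the product of the others has an analytic root of high order. Truncating the Taylor series of this root, in the spirit of [6], turns $F$ into a power of a low-degree polynomial times a low-degree factor.

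Section 4 normalizes each measurement history by its maximum-likelihood state, a convex relaxation studied in [25]. The post-selection bound of [8] controls the sum of the errors over all histories. Certified comparisons, as in Devroye's series method [11], then make the sampler exact. Sections 5 and 6 prove Theorems 2 and 3.

***Notation.*** Let $S$ be the unit sphere of $\mathbb C^t$ with its uniform probability measure, and let $d_n=\binom{n+t-1}{n}\le(n+1)^t$. The projector onto the symmetric tensors in $(\mathbb C^t)^{\otimes n}$ is

$$\Pi=d_n\int_S x^{\otimes n}(x^{\otimes n})^*\,dx.\tag{2}$$

## 2. A trellis for products of powers

**Definition 4.** A *power product* is an expression $R_1^{N_1}\cdots R_c^{N_c}$, stored as a list of its bases $R_i$ and its nonnegative integer exponents $N_i$. The bases are polynomials in real variables with rational coefficients. A point of $\mathbb C^t$ counts as $2t$ real variables.

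**Theorem 5.** *Let $P$ be a power product in $v$ variables with $c$ bases, each of degree at most $D\ge1$. Suppose the bases have total bit length $B$ and the exponents sum to $N$. In time $(2D)^{O(v+c)}\operatorname{poly}(N,B)$ one can compute exactly*

*(a) the expectation $\mathbb E\,P(g)$, where $g$ is a standard Gaussian vector in $\mathbb R^v$;*

*(b) the integral of $P$ over $S$ if $v=2t$, or over $S\times S$ if $v=4t$.*

*Proof.* (a) Introduce variables $z_1,\dots,z_c$ and $\tau$. Put $p=v+c$, $\xi=(g,z)$ and $\Delta=D+2$, and define

$$H=\sum_{i=1}^c z_iR_i(g),\qquad \Phi=\exp\Big(H+\tau\sum_{a=1}^p\xi_a^\Delta\Big).$$

We regard $\Phi$ as a formal power series in $z$ and $\tau$ whose coefficients are polynomials in $g$. Expectations are taken coefficientwise, so convergence plays no role. For $w\in\mathbb N^c$ and a polynomial $q(\xi)$, define the *flow*

$$\mu_w(q)=[z^w]\,\mathbb E\,[q\Phi].$$

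This is a power series in $\tau$, and it is linear in $q$. For $w=(N_1,\dots,N_c)$, the constant term of $\mu_w(1)$ is $\mathbb E\,P(g)/\prod_iN_i!$.

We use two identities. First, differentiating $q\Phi$ in $z_i$ gives

$$(w_i+1)\,\mu_{w+e_i}(q)=\mu_w\Big(\frac{\partial q}{\partial z_i}+\big(R_i+\tau\Delta z_i^{\Delta-1}\big)q\Big).\tag{3}$$

Second, for every monomial $\xi^\alpha$ and every index $a$,

$$\partial_a(\xi_a\xi^\alpha\Phi)=\big(\alpha_a+1+\xi_a\partial_aH+\tau\Delta\xi_a^\Delta\big)\xi^\alpha\Phi .$$

Apply $[z^w]\mathbb E$ to both sides. The left side becomes $\mu_w(\chi_a\xi^\alpha)$. Here $\chi_a=\xi_a^2$ if $\xi_a$ is a Gaussian variable, by integration by parts, and $\chi_a=w_i+1$ if $\xi_a=z_i$. Hence

$$\tau\Delta\,\mu_w(\xi_a^\Delta\xi^\alpha)=\mu_w\big((\chi_a-\alpha_a-1-\xi_a\partial_aH)\,\xi^\alpha\big).\tag{4}$$

The argument on the right has degree at most $|\alpha|+\Delta-1$. So (4) lowers the degree at the price of one division by $\tau$.

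Now walk from $w=0$ to $(N_1,\dots,N_c)$ in $N$ unit steps. These values of $w$ are the levels of our trellis. The vertices of each level are the monomials of degree at most $p\Delta$. At level $0$, the flow of $\xi^\alpha$ is zero if $\xi^\alpha$ involves some $z_i$, and otherwise it is

$$\prod_{a=1}^v\ \sum_{j\ge0}\frac{\tau^j}{j!}\,\mathbb E\,g_a^{\alpha_a+j\Delta}.$$

We compute these series modulo $\tau^{N\Delta+1}$.

Suppose the flows at level $w$ are known modulo $\tau^h$. Every monomial of degree above $p\Delta$ is divisible by some $\xi_a^\Delta$. Thus, for $j=1,\dots,\Delta$ in turn, (4) gives the flows of all monomials of degree $p\Delta+j$ modulo $\tau^{h-j}$. Then (3) gives the flows at the next level modulo $\tau^{h-\Delta}$. After $N$ steps we still know the constant terms.

Each step involves at most $\binom{(p+1)\Delta+p}{p}\le(3e\Delta)^p$ monomials. Appendix A bounds the bit lengths, and (a) follows.

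(b) Let $P_k$ be the homogeneous part of $P$ of degree $k$. Then

$$\mathbb E\,P(\lambda g)=\sum_k\lambda^k\,\mathbb E\|g\|^k\int_SP_k .$$

The integrals vanish for odd $k$, and $\mathbb E\|g\|^{2k}=2^kt(t+1)\cdots(t+k-1)$. We apply (a) for $\lambda=0,\dots,ND$ and interpolate to obtain every $\int_SP_k$. For $S\times S$, we scale the two blocks of variables separately. ∎

Identity (4) is a linear analogue of vertex merging. It absorbs each new vertex into vertices that are already present, so the width of the trellis stays fixed.

Coefficients can be extracted in the same way. Let $\gamma_a=g_a+ig_a'$, with independent standard Gaussians. Then $\mathbb E\,\gamma_a^j\bar\gamma_a^k$ equals $2^jj!$ if $j=k$ and vanishes otherwise. For a polynomial $P$ in complex variables, it follows that

$$[x^w]P=\mathbb E\Big[P(\gamma)\prod_a\frac{\bar\gamma_a^{\,w_a}}{2^{w_a}w_a!}\Big].\tag{5}$$

**Remark.** If $A$ has $t$ distinct rows *and* $t$ distinct columns, then (5) and Theorem 5 give $\operatorname{per}(A)$ exactly in time $2^{O(t)}\operatorname{poly}(n,B)$. For generic entries, recurrences for this case are known from the study of contingency tables [15]. In boson sampling, however, all $n$ columns may differ. The next section deals with this.

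## 3. Compressing a product of linear forms

Let $L_1,\dots,L_k$ be rational linear forms on $\mathbb C^t$, where $k\le n$. Put

$$F=\prod_{j=1}^kL_j,\qquad \sigma=\sum_{j=1}^k|L_j|^2,\qquad \omega=e^{(k-\sigma)/2}.$$

The inequality $r\le e^{r-1}$ gives $re^{(1-r^2)/2}\le e^{-(r-1)^2/2}$ for $r\ge0$. Therefore

$$|F|\,\omega\le\exp\Big(-\frac12\sum_j\big(|L_j|-1\big)^2\Big)\le1.\tag{6}$$

**Theorem 6.** *In time $\mathsf T(\varepsilon)\operatorname{poly}(n,B)$ one can construct a sum $\widetilde F$ of $\mathsf T(\varepsilon)\operatorname{poly}(n)$ power products such that*

$$|F(x)-\widetilde F(x)|\,\omega(x)\le\varepsilon\qquad\text{whenever }\sigma(x)\le n+1.$$

*Each power product has at most four bases. Their degrees are at most $\operatorname{poly}(t,\log(n/\varepsilon))$, and their exponents are at most $\operatorname{poly}(n,t,\log(1/\varepsilon))$.*

The rest of this section proves the theorem. We may assume that $k\ge1$ and $F\ne0$. Set

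$$\eta=\varepsilon/4,\qquad K=\lceil\log(16nt/\eta)\rceil\ge8,\qquad\rho=1/(32t).$$

### 3.1. Where the product is large

Choose among the $L_j$ a basis $y_1,y_2,\dots$ of their span such that $L_j=\sum_a\beta_{ja}y_a$ with all $|\beta_{ja}|\le2$. This is a barycentric spanner [4]. To find one, start from any basis and replace $y_a$ by $L_j$ whenever $|\beta_{ja}|>2$. Each exchange at least doubles the modulus of the determinant of the basis, so there are only polynomially many exchanges.

If the basis has fewer than $t$ elements, pad it with zero forms and zero coefficients. From now on, we regard the $L_j$ as functions of $y\in\mathbb C^t$. They satisfy

$$|L_j(y)-L_j(y')|\le1/8\qquad\text{if }\|y-y'\|\le2\rho.\tag{7}$$

We must approximate $F$ at the points $y=y(x)$ with $\sigma(x)\le n+1$. These points satisfy $\|y\|^2\le n+1$. Call such a point *significant* if $|F|\omega>e^{-K}$. By (6), a significant point has $\sum_j(|L_j|-1)^2<2K$. Consequently:

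- every coordinate satisfies $|y_a|\le1+\sqrt{2K}\le K-1$;
- fewer than $8K$ indices $j$ have $|L_j(y)|\le1/2$.

Consider the box $[-K,K]^{2t}$ in the real coordinates $\upsilon_1,\dots,\upsilon_{2t}$ of $y$. Let $G=K(8tK/\rho)^2$. For each grid point $c$ with coordinates $-K+2Ki_a/G$, where $0\le i_a\le G$, define the Bernstein polynomial

$$b_c(y)=\prod_{a=1}^{2t}\binom G{i_a}\Big(\frac{K+\upsilon_a}{2K}\Big)^{i_a}\Big(\frac{K-\upsilon_a}{2K}\Big)^{G-i_a}.$$

For $y$ in the box, the values $b_c(y)$ form a probability distribution on the grid. By Hoeffding's inequality, a given coordinate of $c$ differs from that of $y$ by more than $\rho/(4t)$ with probability at most $2e^{-2K}$. Hence

$$\sum_{\|c-y\|\le\rho/2}b_c(y)\ge1-4te^{-2K}\ge1-\eta.\tag{8}$$

Let $J_c=\{j:|L_j(c)|<1/4\}$. We *keep* the grid point $c$ if $|J_c|\le8K$ and the ball of radius $\rho$ around $c$ lies in the box. By (7) and the two properties above, every grid point within distance $\rho/2$ of a significant point is kept.

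### 3.2. A local model

Fix a kept point $c$, and define

$$h(u)=\prod_{j\notin J_c}\Big(1+\frac{L_j(u)}{L_j(c)}\Big)^{1/k},$$

using principal branches. For $\|u\|\le2\rho$, each fraction has modulus at most $1/2$, by (7). So $h$ is holomorphic on this ball, and $1/2\le|h|\le3/2$ there.

By Cauchy's estimate on complex lines through the origin, the homogeneous part of $h$ of degree $i$ has modulus at most $\frac32\big(\|u\|/(2\rho)\big)^i$ for every $u$. Let $R_c$ be the Taylor polynomial of $h$ of degree $K$. For $\|u\|\le\rho$ we get

$$|R_c/h-1|\le3\cdot2^{-K}\le\eta/(2k),$$

and hence $|(R_c/h)^k-1|\le\eta$. Now put

$$F_c(y)=\prod_{j\notin J_c}L_j(c)\cdot\prod_{j\in J_c}L_j(y)\cdot R_c(y-c)^k.$$

With $h$ in place of $R_c$, this expression is exactly $F(y)$. Therefore

$$|F_c(y)-F(y)|\le\eta\,|F(y)|\qquad\text{if }\|y-c\|\le\rho.\tag{9}$$

### 3.3. Gluing the local models

Far from $c$, the polynomial $F_c$ can be very large, so we multiply it by a cutoff. Let $W=2(n+1)+4tK^2$ and $\theta=\rho^2/W$. For $\|y\|^2\le n+1$, the number $w_c=\|y-c\|^2/W$ lies in $[0,1]$. For an integer $\Lambda$ to be chosen, define

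$$\phi_c(y)=\sum_{0\le i\le\theta\Lambda/2}\binom\Lambda i\,w_c^{\,i}(1-w_c)^{\Lambda-i}\in[0,1].$$

Hoeffding's inequality gives $\phi_c\ge1-e^{-\Lambda\theta^2/8}$ when $\|y-c\|\le\rho/2$. It also gives $\phi_c\le e^{-\Lambda\theta^2/8}$ when $\|y-c\|>\rho$.

For $\|y\|^2\le n+1$ we have the crude bounds

$$|b_c|\le W^{O(tG)},\qquad |R_c(y-c)|\le W^{O(K)},\qquad |L_j(y)|,\,|L_j(c)|\le W^{O(1)},\qquad\omega\le e^{n/2}.$$

There are $(G+1)^{2t}$ grid points, so the sum of $|b_cF_c|\,\omega$ over all kept points is at most $W^{O(tG+nK)}$. Let $\Lambda$ be a sufficiently large constant multiple of $\lceil\theta^{-2}(tG+nK)\log W\rceil$. Then $\Lambda\le\operatorname{poly}(n,t,K)$, and

$$e^{-\Lambda\theta^2/8}\le\eta,\qquad\sum_{c\text{ kept},\ \|y-c\|>\rho}|\phi_cb_cF_c|\,\omega\le\eta.\tag{10}$$

We take

$$\widetilde F=\sum_{c\text{ kept}}\phi_c\,b_c\,F_c .$$

Fix $y=y(x)$ with $\sigma(x)\le n+1$. Let $\pi$ be the sum of $\phi_c(y)b_c(y)$ over the kept points with $\|y-c\|\le\rho$. If there is such a point, then $y$ lies in the box. So in every case the terms are nonnegative and $0\le\pi\le1$. By (6), (9) and (10),

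$$|\widetilde F-\pi F|\,\omega\le2\eta .$$

If $y$ is not significant, then $(1-\pi)|F|\omega\le e^{-K}\le\eta$. If $y$ is significant, then (8) and (10) give $\pi\ge(1-\eta)^2$, and so $(1-\pi)|F|\omega\le2\eta$. In both cases $|\widetilde F-F|\,\omega\le4\eta=\varepsilon$.

Finally, expanding $\phi_c$ writes each summand of $\widetilde F$ as a sum of at most $\Lambda+1$ power products

$$\Big(\text{constant}\cdot b_c\prod_{j\in J_c}L_j\Big)\cdot R_c(y-c)^k\cdot w_c^{\,i}\cdot(1-w_c)^{\Lambda-i}.$$

The bases have degree at most $2tG+8K\le\operatorname{poly}(t,K)$. Substituting $y=y(x)$ does not raise these degrees. Both the number of grid points and the number of coefficients of each base are $(tK)^{O(t)}=\mathsf T(\varepsilon)$. Together with Appendix A, this proves Theorem 6. ∎

## 4. Boson sampling

### 4.1. The model

The counters are read one after another. Between two readings, any passive transformation may be applied to the unmeasured modes and to fresh vacuum modes. It may depend on the earlier counts. Lost photons go to modes that are never read.

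Once the earlier counts are fixed, a single photon with input state $x\in\mathbb C^t$ reaches counter $j$ with amplitude $v_j^*x$, for some vector $v_j$. The statistics depend only on the matrices $E_j=v_jv_j^*$.

**Definition 7.** A *history* is a tuple $s=(s_1,\dots,s_i)$ of nonnegative integers with $i\le M$ and $s_0:=n-s_1-\dots-s_i\ge0$. A *network* assigns to each history of length $j-1<M$ a positive semidefinite $t\times t$ matrix $E_j$ of rank at most one. Along every history we require

$$E_0:=I-E_1-\dots-E_i\succeq0 .$$

Each $E_j$ with $j\ge1$ is rational, has bit length at most $B$, and can be computed from the earlier counts in time $\operatorname{poly}(n,M,B)$.

In first quantization, the input state is the symmetric unit tensor $\psi$ with

$$\varphi(x):=\langle x^{\otimes n},\psi\rangle=f(\bar x)/\nu,\qquad\nu^2=d_n\int_S|f|^2 .$$

Note that $|\varphi|\le1$ on $S$. The probability that the first $i$ counters show $s$ is

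$$P(s)=\binom n{s_0,\dots,s_i}\big\langle\psi,\ \big(E_0^{\otimes s_0}\otimes E_1^{\otimes s_1}\otimes\dots\otimes E_i^{\otimes s_i}\big)\psi\big\rangle.\tag{11}$$

For a Fock input, a fixed lossless interferometer and $i=M$, this is (1). Write $sa$ for the history $s$ followed by the count $a$. The symmetry of $\psi$ and the binomial theorem give $\sum_aP(sa)=P(s)$.

### 4.2. Normalizing a history

If $E_j=0$ for some $j$ with $s_j>0$, then $P(s)=0$, and we set $Z(s)=\widetilde P(s)=0$ below. For all other histories we use the next lemma, which is proved in Appendix B. In this subsection and the next, $j$ ranges over the indices in $\{0,\dots,i\}$ with $s_j>0$.

**Lemma 8.** *In time $\operatorname{poly}(n,t,M,B)$ one can find positive rationals $\kappa_j$ and rational vectors $u_j$ such that:*

1. *$\sum_js_jE_j/\kappa_j\preceq(n+1)I$;*
2. *$E_j=\kappa_ju_ju_j^*$ for $j\ge1$;*
3. *some density matrix $\varrho$ satisfies $\kappa_j\le(1+1/n)\operatorname{tr}(E_j\varrho)$ for all $j$.*

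We measure the error at the history $s$ on the scale

$$Z(s)=3d_n^2\binom n{s_0,\dots,s_i}\prod_j\kappa_j^{s_j}.$$

For an individual history, $Z(s)$ may be exponentially larger than $P(s)$. The sampler only needs a bound on the total.

**Lemma 9.** *For each $i$, the sum of $Z(s)$ over all histories of length $i$ is at most $(n+1)^{7t^2}$.*

*Proof.* For a density matrix $\varrho$, let

$$P_\varrho(s)=\binom n{s_0,\dots,s_i}\prod_j\operatorname{tr}(E_j\varrho)^{s_j}.$$

The binomial theorem and induction on $i$ give $\sum_sP_\varrho(s)=1$, also for adaptive networks. By Lemma 8(3), $Z(s)\le9d_n^2\max_\varrho P_\varrho(s)$.

We bound this maximum as in [8]. Write $\varrho=XX^*$, and view the $t\times t$ matrix $X$ as a unit vector in $\mathbb C^t\otimes\mathbb C^t$. Then $P_\varrho(s)=\langle X^{\otimes n},\mathcal E_sX^{\otimes n}\rangle$, where

$$\mathcal E_s=\binom n{s_0,\dots,s_i}\bigotimes_j(E_j\otimes I)^{\otimes s_j}\succeq0 .$$

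Let $\Pi'$ be the symmetric projector in dimension $t^2$. The unit vector $X^{\otimes n}$ lies in its range. So (2), applied in dimension $t^2$, gives

$$P_\varrho(s)\le\operatorname{tr}(\Pi'\mathcal E_s)=\binom{n+t^2-1}{n}\int P_{YY^*}(s)\,dY .$$

The right side does not depend on $\varrho$, and its sum over $s$ is at most $(n+1)^{t^2}$. Finally, $9d_n^2(n+1)^{t^2}\le(n+1)^{7t^2}$. ∎

### 4.3. Approximating the marginals

**Lemma 10.** *Every history satisfies $P(s)\le Z(s)$. In time $\mathsf T(\varepsilon)\operatorname{poly}(n,M,B)$ one can compute a real rational $\widetilde P(s)$ with $|\widetilde P(s)-P(s)|\le\varepsilon Z(s)$. The exact value $P(s)$ can be computed in time $(n+1)^{O(t)}\operatorname{poly}(M,B)$.*

*Proof.* Let $F(x)=\prod_{j\ge1}(u_j^*x)^{s_j}$. This is a product of $k=n-s_0$ linear forms, and we define $\sigma$ and $\omega$ as in Section 3. By Lemma 8(1), $\sigma\le n+1$ on $S$.

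Put $C(x,x')=(x'^*E_0x/\kappa_0)^{s_0}$, with $C=1$ if $s_0=0$. By (2), we have $\psi=d_n\int_S\varphi(x)x^{\otimes n}dx$. Substituting this twice in (11) gives

$$P(s)=\frac{Z(s)}3\iint_{S\times S}\varphi(x)\overline{\varphi(x')}\;F(x)\overline{F(x')}\;C(x,x')\,dx\,dx'.\tag{12}$$

We claim that $|C(x,x')|\le e\,\omega(x)\omega(x')$. If $s_0=0$, this holds because $\omega\ge e^{-1/2}$. Otherwise let $q=x^*E_0x/\kappa_0$. Lemma 8(1) gives $s_0q\le n+1-\sigma(x)$, and so

$$C(x,x)=q^{s_0}\le e^{s_0q-s_0}\le e^{k+1-\sigma(x)}=e\,\omega(x)^2 .$$

The claim now follows from the Cauchy–Schwarz inequality for $E_0$.

By the claim and (6), the integrand in (12) has modulus at most $e$. Hence $P(s)\le Z(s)$.

Next replace $F$ by the function $\widetilde F$ of Theorem 6, with accuracy $\varepsilon/3$. The integrand changes by at most $e\,(2\varepsilon/3+\varepsilon^2/9)\le3\varepsilon$, so the right side of (12) changes by at most $\varepsilon Z(s)$.

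The new integrand is $\nu^{-2}$ times a sum of $\mathsf T(\varepsilon)\operatorname{poly}(n)$ power products. Each has $4t$ variables and at most $2t+9$ bases, of degree $\operatorname{poly}(t,\log(n/\varepsilon))$. Theorem 5(b) computes all their integrals, and also $\nu^2$, within the stated time. We let $\widetilde P(s)$ be the real part of the result.

For the exact value, expand the original integrand into its at most $(4n+1)^{4t}$ monomials and integrate them one by one. ∎

### 4.4. The exact sampler

*Proof of Theorem 1.* Fix a working accuracy $\varepsilon_0=2^{-b}$. Suppose a history $s$ with $P(s)>0$ has been generated. Let $U$ be uniform on $[0,1]$, with its bits drawn on demand, and put

$$\Gamma_a=\sum_{a'\le a}P(sa')-U\sum_{a'}P(sa'),\qquad a=0,\dots,s_0.$$

The least $a$ with $\Gamma_a>0$ has exactly the conditional distribution of the next count. We find it as follows.

1. Compute every $Z(sa)$, and every $\widetilde P(sa)$ with accuracy $\varepsilon_0$. Set $\delta=2\varepsilon_0\sum_aZ(sa)$.
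2. Evaluate the formula for $\Gamma_a$ with $\widetilde P$ in place of $P$ and with $U$ truncated to $b$ bits. Call the result $\widetilde\Gamma_a$.
3. If $|\widetilde\Gamma_a|>\delta$ for all $a$, output the least $a$ with $\widetilde\Gamma_a>0$.
4. Otherwise compute every $P(sa)$ exactly. Draw further bits of $U$ until the signs of all $\Gamma_a$ are determined, and output the least $a$ with $\Gamma_a>0$.

By Lemma 10, truncating $U$ changes $\Gamma_a$ by at most $\delta/2$. Replacing $P$ by $\widetilde P$ changes it by at most a further $\delta/2$, because the coefficient of each $P(sa')$ lies in $[-1,1]$. Thus $|\widetilde\Gamma_a-\Gamma_a|\le\delta$. Step 3 therefore never errs, and the sampler is exact.

Step 4 is reached only if $|\Gamma_a|\le2\delta$ for some $a$. Each $\Gamma_a$ is an affine function of $U$ with slope $-P(s)$. Given $s$, this event has probability at most $4(n+1)\delta/P(s)$. We average over $s$, which has distribution $P$. The factors $P(s)$ cancel, and Lemma 9 shows that a given counter needs Step 4 with probability at most

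$$8(n+1)\,\varepsilon_0\sum_{s,a}Z(sa)\le8\,\varepsilon_0\,(n+1)^{7t^2+1}.\tag{13}$$

Moreover, more than $b+j$ bits of $U$ are needed with probability at most $2(n+1)\varepsilon_02^{-j}$. The expected cost of Step 4 is therefore at most $\varepsilon_0(n+1)^{O(t^2)}\operatorname{poly}(M,B,b)$ per counter.

For (a), take $b=\lceil C_0t^2\log(n+1)\rceil$ with a large absolute constant $C_0$. Then Step 4 has polynomial expected cost, and Steps 1–3 cost $(t\log 2n)^{O(t)}\operatorname{poly}(n,M,B)$ in total. The inequality $u^a\le a^ae^u$, with $u=\log 2n$ and $a=O(t)$, bounds this by $t^{O(t)}\operatorname{poly}(n,M,B)$.

For (b), take the least $b$ for which the right side of (13) is at most $\varepsilon/M$. If Step 4 is ever reached, stop with an arbitrary output. This happens with probability at most $\varepsilon$, and otherwise the output agrees with that of the exact sampler. ∎

## 5. Matrices of low rank

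*Proof of Theorem 2.* (a) We may assume that the rank is exactly $t\ge1$. Gram–Schmidt orthogonalization and rational rescaling give an $n\times t$ matrix $Q$ whose columns are orthogonal, span the column space of $A$, and have squared norms in $[n,n+1]$. Put $V=n(Q^*Q)^{-1}Q^*A$. Then

$$QV=nA,\qquad\|Q\|^2\le n+1,\qquad\|V\|^2\le n .$$

Let $F(x)=\prod_i(Qx)_i$ and $F'(x)=\prod_j(V^*x)_j$. Multiply (2) on the left by the tensor product of the rows of $Q$, and on the right by that of the columns of $V$. Since $\Pi$ is the average of all permutations of the tensor factors, the result is $\operatorname{per}(QV)/n!$. Hence

$$\operatorname{per}(A)=\frac{n!}{n^n}\,d_n\int_SF\,\overline{F'} .$$

Both products have $k=n$ factors and satisfy $\sigma\le n+1$ on $S$, so their weights $\omega$ are at least $e^{-1/2}$. Apply Theorem 6 to each with accuracy $\varepsilon'=\varepsilon/(9d_n)$. By (6), the integrand changes by at most $3e\varepsilon'\le\varepsilon/d_n$. Theorem 5(b) evaluates the new integral.

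(b) If the support of $A$ contains no perfect matching, the permanent is zero. Otherwise matrix scaling [21] finds, in polynomial time, positive rational diagonal matrices $D_1,D_2$ with the following property: $A'=D_1AD_2$ has row sums one, and its column sums $c_j$ satisfy $\sum_j|c_j-1|\le1/(2n)$. Scaling preserves the rank and multiplies the permanent by a known number. The row and column sums also give $\|A'\|\le1+1/(2n)$.

For a set $I$ of rows and a set $J$ of columns with $|I|+|J|>n$, the entries of $A'$ in $I\times J$ sum to at least

$$|I|+|J|-n-\frac1{2n}\ \ge\ \Big(1-\frac1{2n}\Big)\big(|I|+|J|-n\big).$$

By the max-flow min-cut theorem, $A'$ is entrywise at least $1-1/(2n)$ times a doubly stochastic matrix. Every doubly stochastic matrix has permanent at least $n!/n^n$ [13]. So the matrix $A'/(1+1/(2n))$ has norm at most one and permanent at least $n!/(4n^n)$. Apply (a) to it with accuracy $\varepsilon/4$. ∎

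## 6. Order statistics

*Proof of Theorem 3.* Set $\theta_0=-\infty$ and $\theta_{t+1}=\infty$. Define linear forms on $\mathbb C^{t+1}$ by

$$L_j(x)=\sum_{\ell=0}^t\Pr(\theta_\ell<X_j\le\theta_{\ell+1})\,x_\ell ,$$

and let $F=\prod_jL_j$. Let $Y_\ell$ be the number of variables that exceed $\theta_\ell$. The event of interest is that $Y_\ell\le n-r_\ell$ for all $\ell$. The generating function of $(Y_1,\dots,Y_t)$ is $F(x(z))$, where $x(z)=(1,z_1,z_1z_2,\dots,z_1\cdots z_t)$. So the required probability is the average, over the torus $|z_1|=\dots=|z_t|=1$, of

$$F(x(z))\prod_{\ell=1}^t\big(1+z_\ell^{-1}+\dots+z_\ell^{-(n-r_\ell)}\big).$$

On the torus every $|L_j|\le1$, so $\sigma\le n$ and $\omega\ge1$. Replace $F$ by $\widetilde F$ with accuracy $\varepsilon/n^t$. This changes the average by at most $\varepsilon$.

Since $\bar z_\ell=1/z_\ell$, the bases of $\widetilde F$ become Laurent polynomials in $z$. Each geometric sum is the expectation of a power: with independent $\gamma,\gamma'$ as in (5),

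$$1+u+\dots+u^a=\frac{\mathbb E\,(|\gamma|^2+u|\gamma'|^2)^a}{2^aa!}.$$

Multiply each base by a monomial to clear its negative exponents. This raises the degrees by a factor $O(t)$ and turns the torus average into a coefficient. By (5), the average is then a sum of $\mathsf T(\varepsilon)\operatorname{poly}(n)$ Gaussian expectations of power products. Each has $O(t)$ variables, $O(t)$ bases of degree $\operatorname{poly}(t,\log(n/\varepsilon))$, and exponents at most $\operatorname{poly}(n,t,\log(1/\varepsilon))$. Theorem 5(a) computes them. ∎

## Appendix A. Bit lengths

In Theorem 5, first scale the bases so that their coefficients are Gaussian integers. Every stored number is the true coefficient of some $\tau^j$ in some $\mu_w(\xi^\alpha)$, namely

$$\frac1{j!}\,[z^w]\,\mathbb E\Big[\xi^\alpha\Big(\sum_a\xi_a^\Delta\Big)^je^H\Big],\qquad j\le N\Delta,\quad|w|\le N,\quad|\alpha|\le(p+1)\Delta .$$

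After multiplication by $(N\Delta)!\,N!$, this is the expectation of a polynomial in $g$ with Gaussian integer coefficients. Its degree and the logarithm of the sum of the moduli of its coefficients are both at most $\operatorname{poly}(N,D,p,B)$. A Gaussian moment of degree $d$ is an integer of size at most $d!$. So all stored numbers share the denominator $(N\Delta)!\,N!$ and have polynomial bit length.

In Theorem 6, we obtain $R_c$ by truncating

$$\exp\Big(\frac1k\sum_{j\notin J_c}\ln\big(1+L_j(u)/L_j(c)\big)\Big)$$

at degree $K$. This takes $\operatorname{poly}(n,K)$ multiplications of polynomials with at most $(K+1)^t$ terms. If $q$ is a common denominator of the forms $L_j/L_j(c)$, then every denominator that arises divides $K!\,(k\,K!\,q^K)^K$. All coefficients of $R_c$, and of the other bases, therefore have bit length $\operatorname{poly}(n,t,K,B)$.

## Appendix B. Finding the normalization

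*Proof of Lemma 8.* Consider the concave function $\Psi(\varrho)=\sum_js_j\ln\operatorname{tr}(E_j\varrho)$ on density matrices. It is finite at $I/t$, so a maximizer $\varrho_*$ has $\operatorname{tr}(E_j\varrho_*)>0$ for all $j$. Moving from $\varrho_*$ towards any pure state cannot increase $\Psi$. This gives

$$\sum_j\frac{s_jE_j}{\operatorname{tr}(E_j\varrho_*)}\preceq nI.\tag{14}$$

Let $\beta=1/(64n^3)$. Replacing $\varrho_*$ by $(1-\beta)\varrho_*+\beta I/t$ lowers $\Psi$ by at most $2n\beta=1/(32n^2)$. On the density matrices with $\varrho\succeq\beta I/t$, the function $\Psi$ has Lipschitz constant at most $nt/\beta$. Hence the ellipsoid method [16] finds, in polynomial time, a rational density matrix $\varrho$ with $\Psi(\varrho)\ge\Psi(\varrho_*)-1/(16n^2)$.

Put $q_j=\operatorname{tr}(E_j\varrho)/\operatorname{tr}(E_j\varrho_*)$. By (14), $\sum_js_j(q_j-1)\le0$. Therefore

$$\frac1{16n^2}\ \ge\ -\sum_js_j\ln q_j\ \ge\ \sum_js_j(q_j-1-\ln q_j)\ \ge\ \sum_js_j(\sqrt{q_j}-1)^2 .$$

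Each $s_j$ is at least one, so $q_j\ge1-1/(2n)$. Using (14) again,

$$\sum_j\frac{s_jE_j}{\operatorname{tr}(E_j\varrho)}\preceq\frac{n}{1-1/(2n)}\,I\preceq(n+1)I .$$

If $s_0>0$, take $\kappa_0=\operatorname{tr}(E_0\varrho)$. For $j\ge1$, write $E_j=\lambda vv^*$, where $v$ is a nonzero column of $E_j$ and $\lambda$ is a positive rational. By bisection, find a positive rational $r$ such that $\kappa_j=\lambda/r^2$ lies between $\operatorname{tr}(E_j\varrho)$ and $(1+1/n)\operatorname{tr}(E_j\varrho)$. With $u_j=rv$, all three properties hold. ∎
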